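\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\yref}{y_{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\numberwithin{equation}{section}

\title[Line of Sight and Shadow in Robust Regulation]{Robust Regulation of Periodic Signals for Parabolic Boundary Control Systems: Line of Sight and Shadow}
\author{Claude}
\date{Autonomous unpublished manuscript}

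\begin{document}

\begin{abstract}
We ask whether one linear time-invariant error feedback controller can make a parabolic equation track every signal of a given period, for all coefficients and geometries near the nominal ones. The equation has smooth data, one Dirichlet actuator and one interior sensor. These are joined by a unique shortest path, at whose ends their profiles do not vanish. The answer depends on this path.

Suppose that the path is nondegenerate and does not return to the boundary. Then, in any dimension and under the usual stabilizability and transmission zero conditions, an explicit controller tracks all periodic $L^2$ signals, with an input that grows at most like $\sqrt t$. Finite-dimensional controllers track any number of harmonics on one fixed neighbourhood of the plant.

Suppose instead that the path follows curved arcs of the boundary, in a planar domain with constant diffusivity and nonnegative profiles. Then an arbitrarily small uncertainty in the heat capacity and the sensor position prevents every robustly stabilizing linear time-invariant controller from tracking any sufficiently high frequency.
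\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the boundary control system
\begin{equation}\label{plant}
\begin{aligned}
\partial_tw&=\cA w:=\nabla\cdot(a\nabla w)+b\cdot\nabla w+cw\quad\text{in }\Omega,\qquad w(0)=w_0,\\
w|_{\partial\Omega}&=\psi\,u(t),\qquad y(t)=\int_O\varphi(x)w(x,t)\,dx,
\end{aligned}
\end{equation}
where the sensor region $O$ lies in the interior of $\Omega\subset\R^d$. A controller driven by the error $e=y-\yref$ should bring $e$ to zero for an unknown $T$-periodic signal
\[
\yref(t)=\sum_{k\in\Z}y_ke^{i\omega_kt},\qquad\omega_k=2\pi k/T,
\]
although the coefficients and the geometry are known only approximately.

Phan and Paunonen \cite{PhaPau}, building on \cite{PauPha}, designed finite-dimensional robust regulators for such systems and finitely many frequencies. Later finite-dimensional designs are given in \cite{LiFriWei,NatPau}. In the parabolic simulation of \cite{PhaPau} the domain is nonconvex and has a hole, and a nonsmooth periodic reference is replaced by its first $q=10$ harmonics. The perturbations that the controller is known to tolerate depend on $q$. This raises two questions. Can $q$ tend to infinity while the set of tolerated plants stays fixed? Can the nonsmooth signal itself be tracked exactly and robustly?

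Infinite-dimensional internal models go back to repetitive control \cite{Hara} and are developed for distributed systems in \cite{HamPoh,Pau17}. In the latter works the closed loop is only strongly stable, and robustness refers to perturbations that are assumed to preserve its stability. For collocated actuators and sensors, stability can be obtained from passivity \cite{Pau19}. Signals that a known plant can track are studied in \cite{DavLis,ImmPoh}. For \eqref{plant} there is a specific difficulty. The phase lag at frequency $\omega$ is about $L\sqrt{\omega/2}$, where $L$ is the distance from the actuator to the sensor in the metric $a^{-1}$. Any uncertainty in $L$ therefore leaves the phase of the high harmonics completely unknown, and the half-plane condition of low-gain regulation \cite{RebWei} fails.

We show that the answer to both questions depends on whether the sensor can see the actuator. We assume throughout that the data are smooth, that the shortest path $\gamma$ from the actuator to the sensor is unique, and that $\psi$ and $\varphi$ do not vanish at its ends.
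\begin{itemize}
\item \emph{Line of sight} (Theorem~\ref{thmV}). Let $\gamma$ be nondegenerate and meet the boundary only at its starting point. Under the usual stabilizability and transmission zero conditions, both answers are yes, in every dimension. The best stability margin for $q$ harmonics on the fixed set of plants lies between $e^{-c_2\sqrt q}$ and $e^{-c_1\sqrt q}$ for large $q$.
\item \emph{Shadow} (Theorem~\ref{thmS}). Let $d=2$, $a=\nu I$ and $\psi,\varphi\ge0$, and let $\gamma$ follow curved arcs of the boundary. Then both answers are no for all linear time-invariant controllers, however small the neighbourhood of the plant is.
\end{itemize}
To our knowledge, neither statement has appeared before.

The reason is visible in the transfer function. With a line of sight, $P(s)\sim gs^{-m}e^{-L\sqrt s}$. A change of $L$ moves $P(i\omega)$ along a logarithmic spiral, and a controller can pass from low to infinite gain between the turns. In the shadow there is an additional factor $e^{-Ks^{1/6}}$, which changes the pitch of the spiral. The spirals of neighbouring plants then cross and close the passage.

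Several tools are borrowed. Integrators of complex order are used for loop shaping in CRONE control \cite{LanOusMat}. The treatment of simultaneous stabilization through omitted values comes from \cite{Blo}. The combination of weighted estimates with WKB expansions follows \cite{Agm,HelSjo}. The Airy correction in the shadow is classical for waves \cite{Kel} and heat kernels \cite{Har,Hsu}; we prove the version needed here, with complex frequencies and lower-order terms.

Section~\ref{sec2} states the assumptions and the results. Section~\ref{sec3} studies $P$ at high frequencies. The controller is constructed in Section~\ref{sec4}, and the obstructions are proved in Section~\ref{sec5}.

\subsection*{Notation}
The spaces $H^2$ and $H^\infty$ of transfer functions are taken on $\C_+=\{\re s>0\}$. Powers and roots are principal, and $\|\cdot\|$ is the $L^2$ norm. We write $\lesssim$ for an inequality up to a constant, and $\asymp$ if it holds in both directions. For $v\in\C$ we put $\Xi(v)=\re v-\im v$, so that $\Xi$ vanishes on $(1+i)\R$.

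\section{Boundary control systems and robust periodic regulation}\label{sec2}

\subsection{The plant}
Let $\Omega$ be a bounded smooth domain with boundary $\Gamma$, let $\Gamma_c\subset\Gamma$ be closed, and let $O$ be a smooth open set with $\overline O\subset\Omega$. A \emph{plant} is a tuple $\theta=(a,b,c,\psi,\varphi)$ of real functions, smooth up to the boundary, with $a$ symmetric and positive definite and $\supp\psi\subset\Gamma_c$. Its transfer function is the meromorphic function
\[
P_\theta(s)=\int_O\varphi w\,dx,\qquad\text{where }(s-\cA)w=0,\quad w|_\Gamma=\psi.
\]
We omit $\theta$ for the nominal plant. Neighbourhoods of plants refer to the $C^\infty$ topology. They also account for deformations of $(\Omega,\Gamma_c,O)$ by diffeomorphisms near the identity, since pulling back such a deformation gives a nearby plant on $\Omega$.

We measure paths in $\overline\Omega$ in the Riemannian metric $a^{-1}$. Let $d_c$ and $d_O$ be the distances from $\Gamma_c$ and $\overline O$, and let $L_\theta$ be the distance between these two sets.

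\subsubsection*{Assumptions on the geometry}
All assumptions concern the nominal plant. The first is always in force.

\smallskip\noindent$\bullet$ Assumption G: There is exactly one shortest path $\gamma:[0,L]\to\overline\Omega$ from $\Gamma_c$ to $\overline O$, and $\psi(\gamma(0))\ne0$, $\varphi(\gamma(L))\ne0$.

\smallskip
Thus $\gamma$ leaves $\Gamma$ orthogonally, and $d_c+d_O\ge L$ with equality exactly on $\gamma$. We distinguish two cases.

\smallskip\noindent$\bullet$ Assumption V (line of sight): The path meets $\Gamma$ only at $\gamma(0)$ and contains no focal point of $\Gamma$. Hence arclength along the normal geodesics from $\Gamma$ defines a smooth function $\Phi$ near $\gamma$. The minimum of $\Phi|_{\partial O}$ at $\gamma(L)$ is nondegenerate.

\smallskip\noindent$\bullet$ Assumption S (shadow): We have $d=2$, $a=\nu I$ with constant $\nu$, and $\psi,\varphi\ge0$. The path is a $C^1$ curve made of straight segments and of finitely many closed arcs of $\Gamma$, at least one. These arcs have positive length and nowhere vanishing curvature. Apart from them and $\gamma(0)$, the path lies in $\Omega$.

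\subsubsection*{Assumptions on the system}
A finite-dimensional controller has the form $\dot x_c=\cG_1x_c+\cG_2e$, $u=\cK x_c$. Let $E$ be an extension operator as in \cite{PhaPau}. In the variables $(w-Eu,x_c)$ the closed-loop generator is a bounded perturbation of the direct sum of $\cG_1$ and the Dirichlet realization of $\cA$, and $\yref$ enters through a bounded operator. The closed-loop semigroup is therefore analytic and compact, and its growth bound is the largest real part of an eigenvalue. The positive result uses two standard conditions.

\smallskip\noindent$\bullet$ Assumption I1: A real finite-dimensional controller stabilizes the nominal plant exponentially.

\smallskip\noindent$\bullet$ Assumption I2: For no $k\in\Z$ is there a solution of $(i\omega_k-\cA)w=0$, $w|_\Gamma=\psi$, $\int_O\varphi w\,dx=0$.

\smallskip
Stabilizing controllers are constructed in \cite{NatPau,PhaPau}. Under V, Proposition~\ref{propV} below shows that I2 holds automatically for large $|k|$.

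\subsection{The robust periodic regulation problem}
An \emph{LTI controller} is a relation $\hat u=-C\hat e$, where $C$ is holomorphic and bounded on some right half-plane. This includes all well-posed linear controllers started at rest. With the \emph{sensitivity} $S_\theta=(1+P_\theta C)^{-1}$ and the free response $y^0$ of the plant, the closed-loop error is given by $\hat e=S_\theta(\hat y^0-\hat y_{\mathrm{ref}})$.

The \emph{robust periodic regulation problem} is to find a neighbourhood $\cN$ of the nominal plant and an LTI controller such that, for all $\theta\in\cN$, we have $S_\theta\in H^\infty$, and $e(t)\to0$ whenever $\yref$ is a $T$-periodic trigonometric polynomial.

\begin{theorem}\label{thmV}
Assume G, V, I1 and I2. There are a neighbourhood $\cN$ and constants $c_1,c_2>0$ with the following properties.

\textup{(a)} For every $q\ge1$, one real finite-dimensional controller tracks all trigonometric polynomials of degree at most $q$ for all $\theta\in\cN$, with closed-loop growth bounds at most $-e^{-c_2\sqrt q}$. For large $q$, no finite-dimensional controller does so with growth bounds at most $-e^{-c_1\sqrt q}$.

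\textup{(b)} There is one real LTI controller such that, for all $\theta\in\cN$, we have $S_\theta\in H^\infty$ and
\[
\int_t^{t+T}|e(t')|^2dt'\to0\qquad(t\to\infty)
\]
for all $w_0\in L^2(\Omega)$ and all $T$-periodic $\yref\in L^2_{\mathrm{loc}}$. If $\yref$ is continuous and $\sum|y_k|<\infty$, then $e(t)\to0$. If $\sum|k|^{2\sigma}|y_k|^2<\infty$ with $\sigma>0$, then $t^{-1}\int_0^t|e|^2=O((\log t)^{-4\sigma})$. The input satisfies $u(t)=O(\sqrt t)$, and it is bounded if
\begin{equation}\label{gevrey}
\sum_k|y_k|\,|k|^{(d+1)/4}e^{L_\theta\sqrt{|\omega_k|/2}}<\infty.
\end{equation}
\end{theorem}

\begin{rem}
Pointwise convergence covers triangular and trapezoidal waves, which are the references used in \cite{PhaPau}. For such signals no controller can keep $u$ bounded. Indeed, if $u$ is bounded and $e\to0$, then letting $x\downarrow0$ in $x\hat y(x+i\omega_k)$ gives $|y_k|\le|P_\theta(i\omega_k)|\sup|u|$ for large $|k|$.
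\end{rem}

\begin{theorem}\label{thmS}
Assume G and S. Let $0<\eps\le1$, and let $\delta>0$ be sufficiently small, depending on $\eps$. Consider the plants $\rho\,\partial_tw=\cA w$ with $1\le\rho\le1+\eps$, whose sensor is either the nominal one or its translate by $-\delta\gamma'(L)$. There is $\omega_*$ with the following property. Let $C$ be any LTI controller for which the sensitivities of all these plants extend holomorphically to $\C_+$. Then, for each of these plants and each $\omega\ge\omega_*$, the error for $w_0=0$ and $\yref=e^{i\omega t}$ does not tend to zero.
\end{theorem}

The frequency $\omega_*$ does not depend on the controller or its order. Every neighbourhood of the nominal plant contains such a family, so the two theorems give the following criterion.

\begin{cor}
Let $d=2$ and $a=\nu I$. Assume G, I1, I2, and one of V and S. The robust periodic regulation problem is solvable if and only if $\gamma$ is a straight segment.
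\end{cor}

\begin{exa}
Take a smooth convex domain in $\{x_1>0\}$ that contains $(0,6)\times(-3,3)$, and remove the closed unit disc centred at $(2,0)$. Let $\cA=\Delta$, $\varphi=1$, $\Gamma_c=\{0\}\times[-2,2]$, and $\psi>0$ inside $\Gamma_c$. Let $O$ be the disc of radius $1/4$ centred at $(5,\xi)$. The plant is stable and $P(0)>0$, so I1 holds, and I2 holds for all but countably many $T$. For these periods the problem is solvable if $1<\xi<2$. If $0<\xi<1$, it is unsolvable for every $T$.
\end{exa}

\section{The transfer function at high frequencies}\label{sec3}

In this section $s=z^2$, where $|\arg z|\le\pi/3$ and $|z|$ is large. We write $|\xi|_a^2=a\xi\cdot\bar\xi$, so that $|\nabla d_c|_a\le1$ and $|\nabla d_O|_a\le1$.

\subsection{Weighted estimates}
Let $U\subset\Omega$ be open and $D$ a real Lipschitz function. The form of $e^{zD}(z^2-\cA)e^{-zD}$ on $H^1_0(U)$ is
\begin{multline*}
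q(V,V')=\int_U a(\nabla V-zV\nabla D)\cdot(\nabla\bar V'+z\bar V'\nabla D)+z^2V\bar V'\,dx\\
-\int_U\big(b\cdot(\nabla V-zV\nabla D)+cV\big)\bar V'\,dx.
\end{multline*}
For $V'=V$, the mixed terms in the first integral give $z$ times an imaginary number. Hence, for bounded $\nabla D$,
\begin{multline}\label{energy}
\frac{\re(\bar z\,q(V,V))}{\re z}=\int_U|\nabla V|_a^2+|z|^2(1-|\nabla D|_a^2)|V|^2dx\\
+O\big(\|\nabla V\|\|V\|+|z|\|V\|^2\big).
\end{multline}
The next two lemmas hold uniformly for $\theta$ near the nominal plant.

\begin{lem}\label{agmon}
For $F\in L^2(U)$, the equation $(z^2-\cA)v=F$ has a unique solution $v\in H^1_0(U)$. If $|\nabla D|_a\le1$ and $|D|\lesssim1$, then $\|e^{zD}v\|_{H^1}\lesssim\|e^{zD}F\|$.
\end{lem}

\begin{proof}
Replace $D$ by $(1-M/|z|)D$ with a large fixed $M$. This changes $e^{zD}$ by a factor which, together with its inverse, is bounded in the Lipschitz norm. The right side of \eqref{energy} is then $\gtrsim\|V\|_{H^1}^2$, and the Lax--Milgram theorem applies.
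\end{proof}

\begin{lem}\label{local}
Let $U$ be a neighbourhood of $\gamma$ in $\overline\Omega$, and let $\chi\in C_c^\infty(U)$ equal $1$ near $\gamma$. There is $\delta_1>0$ with the following property. Suppose that $W\in H^1(U)$ satisfies $W=\psi$ on $\Gamma\cap U$ and $(z^2-\cA)W=F\in L^2(U)$, and that $\|e^{zd_c}W\|_{H^1}$ is polynomially bounded in $|z|$. Then
\[
\Big|P_\theta(z^2)-\int_O\varphi\chi W\,dx\Big|\lesssim e^{-L_\theta\re z}\big(\|e^{zd_c}F\|+e^{-\delta_1\re z}\big).
\]
\end{lem}

\begin{proof}
By G and compactness, $d_c+d_O\ge L_\theta+3\delta_1$ on $\supp(1-\chi)$ for some $\delta_1>0$. So $(1-\chi)\psi$ has a smooth extension $w_1$ supported in $\{d_O\ge L_\theta+2\delta_1\}$. If $w$ is the exact solution, then $v=w-\chi W-w_1$ belongs to $H^1_0(\Omega)$ and
\[
(z^2-\cA)v=-\chi F+[\cA,\chi]W-(z^2-\cA)w_1.
\]
Apply Lemma~\ref{agmon} with $D=-d_O$. Use $d_c+d_O\ge L_\theta$ for the first term on the right, and the two strict bounds for the others.
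\end{proof}

\subsection{Line of sight}

\begin{prop}\label{propV}
Assume G and V, and put $m=(d+1)/4$. Uniformly for $\theta$ in a neighbourhood of the nominal plant,
\[
P_\theta(s)=g_\theta s^{-m}e^{-L_\theta\sqrt s}\big(1+O(|s|^{-1/2})\big),\qquad|\arg s|\le2\pi/3,\quad|s|\to\infty,
\]
where $g_\theta\in\R\setminus\{0\}$ and $L_\theta$ depend continuously on $\theta$.
\end{prop}

\begin{proof}
The normal exponential map of $\Gamma$ is injective along $\gamma$ and has no critical point there. So there is a fixed neighbourhood $U$ of $\gamma$ on which $\Phi=\Phi_\theta$ is defined for all nearby plants and depends continuously on $\theta$. We have $|\nabla\Phi|_a=1$, $\Phi=0$ on $\Gamma\cap U$, and $\Phi\ge d_c$. Shortest paths of nearby plants stay close to $\gamma$, and therefore $\min_{\overline O\cap U}\Phi=L_\theta$. By V and the implicit function theorem, the minimum is attained at a single point $x_\theta\in\partial O$. There the normal derivative of $\Phi$ is nonzero and the tangential Hessian is positive definite.

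Put $\mathcal TA=2a\nabla\Phi\cdot\nabla A+(\nabla\cdot(a\nabla\Phi)+b\cdot\nabla\Phi)A$. Then
\[
(z^2-\cA)(e^{-z\Phi}A)=e^{-z\Phi}(z\mathcal TA-\cA A).
\]
Solve $\mathcal TA_0=0$ and $\mathcal TA_j=\cA A_{j-1}$ along the normal geodesics, with $A_0=\psi$ and $A_j=0$ for $j\ge1$ on $\Gamma$. These are real linear ordinary differential equations, and $A_0(x_\theta)\ne0$ by G. The function $W=e^{-z\Phi}\sum_{j=0}^{d+1}z^{-j}A_j$ satisfies the hypotheses of Lemma~\ref{local}, with $\|e^{zd_c}F\|\lesssim|z|^{-d-1}$. Laplace's method at $x_\theta$ gives
\[
\int_O\varphi\chi W\,dx=z^{-(d+1)/2}e^{-L_\theta z}\big(g_\theta+O(|z|^{-1})\big),
\]
where $g_\theta$ is $\varphi(x_\theta)A_0(x_\theta)$ times a positive continuous factor. Only finitely many derivatives of the data enter these estimates, so they are uniform on a neighbourhood.
\end{proof}

\subsection{Shadow}
After a change of the time unit we may assume $\nu=1$. In this subsection $t$ denotes arclength along $\gamma$, and $\kappa(t)$ is the signed curvature. Let $-\mathsf a_1>-\mathsf a_2>\cdots$ be the zeros of the Airy function, and put
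\[
K=2^{-1/3}\mathsf a_1\int_0^L|\kappa(t)|^{2/3}dt>0.
\]

\begin{prop}\label{propS}
Assume G and S with $\nu=1$. Uniformly for $|\arg z|\le\pi/3$,
\begin{equation}\label{creep}
\log|P(z^2)|\le-\re\big(Lz+Kz^{1/3}\big)+o(|z|^{1/3}),\qquad|z|\to\infty.
\end{equation}
For real $z$, \eqref{creep} holds with equality.
\end{prop}

\begin{proof}
\textbf{Step 1. Coordinates.}
Prolong the two end segments of $\gamma$ slightly, and let $\mathbf n(t)$ be a continuous unit normal. The coordinates $x=\gamma(t)+n\mathbf n(t)$ are bi-Lipschitz near $\gamma$, and the metric is $J^2dt^2+dn^2$ with $J=1+\kappa n$. Since no chord shortens $\gamma$, the domain lies on the outer side of each arc. For small $\delta$ we therefore have $\kappa n\ge0$ and $|\nabla t|=1/J\le1$ on
\[
U=\{x\in\overline\Omega:|n|<\delta,\ -\delta<t<L+\delta\}.
\]
We claim that
\begin{equation}\label{between}
L-d_O\le t\le d_c\quad\text{near each interior point $\gamma(t_0)$ of an arc.}
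\end{equation}
Fix $t_1<t_0$ in the interior of the same arc. As $x\to\gamma(t_0)$, shortest paths from $\Gamma_c$ to $x$ converge to $\gamma|_{[0,t_0]}$ by G. Their parts after time $t_1$ must eventually touch $\Gamma$, since otherwise they would be straight. They touch it at a point $\gamma(t')$ of the arc, where $d_c=t'$. The remaining length is at least $t(x)-t'$, because $|\nabla t|\le1$. Thus $d_c(x)\ge t(x)$. The other inequality is proved in the same way.

\textbf{Step 2. The weight.}
Fix $\eps>0$. Choose a smooth function $\varpi$, compactly supported in the interior of the arcs, with $0\le\varpi\le2^{-1/3}\mathsf a_1|\kappa|^{2/3}$ and $\int\varpi\ge K-\eps$. Let $I$ be a compact neighbourhood of $\supp\varpi$ in the interior of the arcs. Put
\[
D=\max\{\min\{t,d_c\},L-d_O\}\quad\text{on }U.
\]
Then $|\nabla D|\le1$, $D\le d_c$, and $D\ge L$ on $O$. By \eqref{between}, $D=t$ where $t\in I$, if $\delta$ is small. With $h=|z|^{-2/3}$ and $\vartheta=\arg z$, define
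\[
D_z=(1-\eps h)D+hk(t),\qquad k(t)=\frac{\cos(\vartheta/3)}{\cos\vartheta}\int_0^t\varpi.
\]
Let $q$ be the form with weight $D_z$, and let
\[
\|V\|_E^2=\int_U|\nabla V|^2+|z|^2\big(h+|n|\mathbf 1_I(t)\big)|V|^2dx.
\]
In Steps 3 and 4 we show that, for small $\delta$ and then large $|z|$,
\begin{equation}\label{infsup}
\|V\|_E\lesssim\|q(V,\cdot)\|_{E^*},\qquad V\in H^1_0(U\cap\Omega).
\end{equation}

This implies \eqref{creep}. Indeed, let $W_0$ be an extension of $\psi$ supported in $\{d_c\le1/|z|\}$, with derivatives of order at most two bounded by $O(|z|^2)$. Let $W_1\in H^1_0(U\cap\Omega)$ solve $(z^2-\cA)(W_0+W_1)=0$. By Lemma~\ref{agmon}, Lemma~\ref{local} applies to $W_0+W_1$ with $F=0$. The weight $e^{zD_z}$ is bounded on $U\cap\supp W_0$, so $\|e^{zD_z}W_1\|$ is polynomially bounded by \eqref{infsup}. On $O\cap U$ we have
\[
\re(zD_z)\ge L\re z+(K-\eps)\re z^{1/3}-\eps L|z|^{1/3}.
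\]
Since $\eps$ is arbitrary, \eqref{creep} follows.

\textbf{Step 3. A model problem.}
Fix $t_0\in I$, orient $\mathbf n$ so that $\kappa_0=\kappa(t_0)>0$, and put $k_0=k'(t_0)-\eps$. On the half-plane $n>0$, with Dirichlet conditions, consider
\[
q_0(V,V')=\iint\nabla V\cdot\nabla\bar V'+z(\bar V'\partial_tV-V\partial_t\bar V')+2z^2(\kappa_0n-hk_0)V\bar V'\,dt\,dn.
\]
Take the Fourier transform in $t$, with dual variable $\xi$, and put $n=hN$. The operator of $q_0$ becomes $h^{-2}e^{i\vartheta}(H-\lambda)$, where
\[
H=-e^{-i\vartheta}\partial_N^2+2\kappa_0e^{i\vartheta}N,\qquad
\lambda=2k_0e^{i\vartheta}-e^{-i\vartheta}h^2\xi^2-2i|z|h^2\xi.
\]
The Dirichlet operator $H$ on $(0,\infty)$ has compact resolvent and numerical range in $\{|\arg|\le\pi/3\}$. Its eigenfunctions are $\operatorname{Ai}((2\kappa_0)^{1/3}e^{2i\vartheta/3}N-\mathsf a_j)$, with eigenvalues $(2\kappa_0)^{2/3}\mathsf a_je^{i\vartheta/3}$. By the choice of $k$,
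\[
\re\lambda\le(2\kappa_0)^{2/3}\mathsf a_1\cos(\vartheta/3)-\eps.
\]
Hence $R=(H-\lambda)^{-1}$ is bounded on $L^2$, uniformly in $\xi$, $z$ and $t_0$. For large $|\lambda|$ this follows from the numerical range, and otherwise from compactness.

For a large fixed $M$, the operator $H-\lambda+M$ is uniformly coercive for the squared norm $\int|v'|^2+(1+N+h^2\xi^2)|v|^2dN$. If $R_0$ is its inverse, then $R=R_0+MR_0^2+M^2R_0RR_0$. So $R$ is uniformly bounded from the dual of this norm to the norm itself. By Plancherel's theorem, $q_0$ satisfies \eqref{infsup} on the half-plane, with the weight $|z|^2(h+n)$. The constant does not depend on $\delta$.

\textbf{Step 4. Patching.}
Where $t\in I$, put $\mu=1+h(k'-\eps)$. The first integral in $q$ equals
\begin{multline*}
\iint J^{-1}\partial_tV\partial_t\bar V'+J\partial_nV\partial_n\bar V'+\frac{z\mu}J(\bar V'\partial_tV-V\partial_t\bar V')\\
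+z^2\Big(J-\frac{\mu^2}J\Big)V\bar V'\,dt\,dn.
\end{multline*}
Here $|\mu/J-1|\lesssim n+h\le(\delta+h)^{1/2}(n+h)^{1/2}$, and
\[
J-\mu^2/J=2\kappa n-2h(k'-\eps)+O((n+h)^2).
\]
Also $\|V\|\le|z|^{-2/3}\|V\|_E$, so the second integral in $q$ is $O(|z|^{-1/3})\|V\|_E\|V'\|_E$. If $V$ is supported in the box $\{|t-t_0|<\delta,\ n<\delta/2\}$, it follows that
\[
|q(V,V')-q_0(V,V')|\lesssim\big(\delta^{1/2}+|z|^{-1/3}\big)\|V\|_E\|V'\|_E.
\]
A test function for $q_0$ can be cut off outside the doubled box without changing $q_0(V,V')$, and for large $|z|$ this at most doubles its norm. So \eqref{infsup} holds for such $V$ and all $t_0\in\supp\varpi$, once $\delta$ is small. Fix this $\delta$.

Choose finitely many smooth functions $\eta_j$, $j\ge1$, supported in such boxes, whose sum is $1$ on $\{t\in\supp\varpi,\ |n|\le\delta/4\}$. Put $\eta_0=1-\sum_{j\ge1}\eta_j$. Where $\eta_0\ne0$ we have $1-|\nabla D_z|^2\gtrsim h+|n|\mathbf 1_I$, so \eqref{infsup} holds for $\eta_0V$ by \eqref{energy}. Finally,
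\[
|q(\eta_jV,V')-q(V,\eta_jV')|\lesssim|z|^{-1/3}\|V\|_E\|V'\|_E.
\]
Summing over $j$ and absorbing these errors proves \eqref{infsup}.

\textbf{Step 5. The lower bound for real $z$.}
The maximum principle gives $0<w\le\max\psi$ in $\Omega$. Put $Y=-\log w$. Harnack's inequality and gradient estimates on the scale $1/z$ give three facts:
\begin{itemize}
\item $|\nabla Y|\lesssim z$ at distance at least $1/(2z)$ from $\Gamma$;
\item $Y(\gamma(2/z))=O(1)$, since $\psi(\gamma(0))>0$;
\item $P(z^2)\gtrsim z^{-2}w(\gamma(L))$, since $\varphi\ge0$ and $\varphi(\gamma(L))>0$.
\end{itemize}
Split $[2/z,L]$ at fixed interior points of the segments into intervals $[t',t'']$ that contain one arc each. It suffices to prove
\begin{equation}\label{piece}
Y(\gamma(t''))-Y(\gamma(t'))\le z(t''-t')+2^{-1/3}\mathsf a_1z^{1/3}\int_{t'}^{t''}|\kappa|^{2/3}dt+o(z^{1/3}).
\end{equation}

We have $|\nabla Y|^2-\Delta Y-b\cdot\nabla Y+c=z^2$. Multiply by $\Psi^2$, where $\Psi$ is real, Lipschitz and compactly supported in $\Omega$. Integration by parts gives
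\begin{equation}\label{picone}
\|\Psi\nabla Y+\nabla\Psi-\tfrac12b\Psi\|^2=z^2\|\Psi\|^2+\|\nabla\Psi\|^2+O(\|\Psi\|^2).
\end{equation}
Orient $\mathbf n$ so that $\kappa>0$ on the arc. Choose a real $Z\in C_c^\infty(0,\infty)$ with $\int Z^2dN=1$ and $\int(Z'^2+NZ^2)dN\le\mathsf a_1+\eps$. Choose a smooth function $\alpha(t)>0$, independent of $z$, such that $\alpha=(2\kappa)^{-1/3}$ on the arc, $\alpha\le\eps$ near $t'$ and $t''$, and the integral of $\alpha^{-2}$ over the two segments is at most $\eps$. Let $\eta(t)$ equal $1$ on $[t',t'']$ and fall linearly to $0$ over a length $1/z$ on each side. In the coordinates $x(t,N)=\gamma(t)+h\alpha(t)N\mathbf n(t)$, put
\[
\Psi=\eta\,(h\alpha)^{-1/2}Z(N),\qquad\bar Y(t)=\int Y(x(t,N))Z(N)^2dN,\qquad\mathbf v=J^{-1}\partial_tx.
\]
For large $z$ the support of $\Psi$ lies in $\Omega$. We have $dx=Jh\alpha\,dt\,dN$ and $|\mathbf v|^2=1+O(h^2)$. Since $J\mathbf v\cdot\nabla$ is differentiation in $t$ at fixed $N$, we also have $\int\Psi\mathbf v\cdot(\nabla\Psi-\frac12b\Psi)dx=O(1)$. Young's inequality and \eqref{picone} now give
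\begin{align*}
\int\eta^2\bar Y'dt&=\int\Psi^2\mathbf v\cdot\nabla Y\,dx\le z\|\Psi\|^2+\frac1{2z}\|\nabla\Psi\|^2+O(1)\\
&=z(t''-t')+\frac{z^{1/3}}2\int_{t'}^{t''}\!\!\int\big(\alpha^{-2}Z'^2+2\kappa\alpha NZ^2\big)dN\,dt+O(1).
\end{align*}
The inner integral is at most $(2\kappa)^{2/3}(\mathsf a_1+\eps)$ on the arc, and the segments contribute $O(\eps)$ to the double integral. By $|\nabla Y|\lesssim z$, the left side equals $Y(\gamma(t''))-Y(\gamma(t'))+O(\eps z^{1/3})+O(1)$. This proves \eqref{piece}.
\end{proof}

\section{Robust controllers for a visible sensor}\label{sec4}

Assume G, V, I1 and I2, and put $\tau_k=\sqrt{|\omega_k|/2}$.

\subsection{The controller}\mbox{}

\noindent\textbf{Step C1. Stabilization.}
Let $C_0$ be the transfer function of a controller as in I1. After a small shift of $\cG_1$, no $i\omega_k$ is an eigenvalue of $\cG_1$. Put $S^0_\theta=(1+P_\theta C_0)^{-1}$. Then $\tilde P_\theta=P_\theta S^0_\theta$ is the transfer function of the stabilized loop from an additional input to $y$. It has the same asymptotics as $P_\theta$.

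On some neighbourhood $\cN$, and for some $\alpha_0\in(0,1)$, the stabilized loops have no eigenvalues in $\re s\ge-2\alpha_0$, and $\tilde P_\theta$ is uniformly bounded there and continuous in $\theta$. For large $|s|$ this follows from Lemma~\ref{agmon} and Proposition~\ref{propV}. For bounded $s$, the static closed-loop problem is an operator $H^1_0\times\C^n\to H^{-1}\times\C^n$ that is continuous in $(s,\theta)$ and invertible for the nominal plant.

Moreover $\tilde P(i\omega_k)\ne0$. A steady state with zero output would have zero controller state, contrary to I2. Shrink $\cN$ so that $L/2\le L_\theta\le2L$ and $|g_\theta/g-1|\le1/4$.

\medskip
\noindent\textbf{Step C2. The internal model.}
Let $k_*$ be large, as specified in Lemma~\ref{block}. Shrink $\cN$ once more so that $|\tilde P_\theta(i\omega_k)/\tilde P(i\omega_k)-1|\le1/4$ for $0\le k\le k_*$. Define
\[
(\mathsf c_k,\beta_k)=\begin{cases}\big(1/\tilde P(i\omega_k),\,1\big),&0\le k\le k_*,\\[2pt]\big((i\omega_k)^m/g,\,e^{-6L\tau_k}\big),&k>k_*,\end{cases}
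\qquad
R_k(\lambda)=\frac{\mathsf c_k}\lambda\Big(\frac{\lambda+\beta_k}{\lambda+1}\Big)^{\frac{1-i}2}.
\]
For negative indices put $R_{-k}(\lambda)=\overline{R_k(\bar\lambda)}$, $\mathsf c_{-k}=\bar{\mathsf c}_k$ and $\beta_{-k}=\beta_k$.

\medskip
\noindent\textbf{Step C3. Summation.}
For a small $\eps>0$, the controller is $C=C_0+C_1$, where
\begin{equation}\label{controller}
C_1(s)=\sum_{k\in\Z}R_k\Big(\frac{s-i\omega_k}{\eps\beta_k}\Big).
\end{equation}

\noindent\textbf{Step C4. Finite-dimensional approximation.}
For $q$ harmonics, keep the terms with $|k|\le q$. Replace their sum by a nearby rational function with the same principal parts at the points $i\omega_k$.

\subsection{Stability}
All estimates below are uniform in $\theta\in\cN$ and $k$. Write $P_k=\tilde P_\theta(i\omega_k)$ and $\ell_k(\lambda)=P_kR_k(\lambda)$. Put $\lambda_k=1$ for $|k|\le k_*$ and $\lambda_k=e^{-2L_\theta\tau_k}$ otherwise, so that $\beta_k\le\lambda_k\le1$.

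\begin{lem}\label{block}
If $k_*$ is large enough, there is $\delta\in(0,1)$ such that, for $\re\lambda\ge-\beta_k/2$,
\begin{equation}\label{blockeq}
|\ell_k(\lambda)|\asymp\frac{\lambda_k^{1/2}(|\lambda|+\beta_k)^{1/2}}{|\lambda|(1+|\lambda|)^{1/2}},\qquad
|1+\ell_k(\lambda)|\ge\delta(1+|\ell_k(\lambda)|).
\end{equation}
\end{lem}

\begin{proof}
We may take $k\ge0$. For $k\le k_*$ we have $\ell_k=v/\lambda$ with $|v-1|\le1/4$, and both claims are clear. For large $k$, Proposition~\ref{propV} gives $P_k\mathsf c_k=\exp(\eta-(1+i)L_\theta\tau_k)$ with $|\eta|\le1/2$. This proves the first claim.

The second holds with $\delta=1/3$ unless $1/2\le|\ell_k|\le2$. In that case $|\lambda|\asymp\lambda_k$ by the first claim. Since $\lambda_k\to0$ and $\beta_k/\lambda_k\to0$, one logarithm of $\ell_k$ is
\[
v=\eta-(1+i)L_\theta\tau_k-\tfrac{1+i}2\log(\lambda+\beta_k)+o(1).
\]
The unknown length $L_\theta$ drops out of $\Xi(v)=\Xi(\eta)+\arg(\lambda+\beta_k)+o(1)$, and $|\Xi(v)|\le5/2$ for large $k$. Every logarithm of $-1$ has $|\Xi|\ge\pi$. So $\ell_k$ stays at a fixed distance from $-1$. The required size of $k_*$ depends only on the neighbourhood fixed in Step C1.
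\end{proof}

By Proposition~\ref{propV}, the ratios $\tilde P_\theta(s)/P_k$ are uniformly bounded for $|s-i\omega_k|\le\alpha_0$. By the Schwarz lemma,
\begin{equation}\label{ratio}
|\tilde P_\theta(s)/P_k-1|\lesssim|s-i\omega_k|
\end{equation}
there. Fix $r<\min\{\alpha_0,\pi/T\}$ such that the left side is at most $\delta/4$ on the disjoint discs $B_k=\{|s-i\omega_k|\le r\}$.

For $\re s\ge-\eps\beta_k^2/2$, the $k$th term of \eqref{controller} is $O(\eps|\mathsf c_k|\beta_k/|s-i\omega_k|)$. Since $\sum|\mathsf c_k|\beta_k<\infty$, the function $C_1$ is holomorphic on $\C_+$ and bounded on $\re s\ge1$. We can also fix $\eps\le r$ so that, at each $s$, the terms with $s\notin B_k$ contribute at most $\delta/4$ to $\tilde P_\theta C_1$. By Lemma~\ref{block}, for $\re s\ge0$,
\begin{equation}\label{margin}
|1+\tilde P_\theta C_1|\ge\tfrac\delta2(1+|\ell_k|)\ \text{ on }B_k,\qquad|1+\tilde P_\theta C_1|\ge\tfrac12\ \text{ elsewhere}.
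\end{equation}
Here $\ell_k$ is evaluated at $(s-i\omega_k)/(\eps\beta_k)$. For the partial sum over $|k|\le q$, the same bounds hold on $\re s\ge-\alpha_q$, where $\alpha_q=\eps\beta_q^2/2$.

\begin{proof}[Proof of existence in Theorem~\ref{thmV}\textup{(a)}]
After its principal parts are removed, the partial sum is holomorphic on $\re s\ge-\alpha_q$ and vanishes at infinity. It is therefore a uniform limit there of real polynomials in $(s+\alpha_q+1)^{-1}$ without constant term. So Step C4 gives a real strictly proper rational function $C_1^q$ with $|1+\tilde P_\theta C_1^q|\ge\delta/4$ on this half-plane. Its only poles there are the simple poles $i\omega_k$, $|k|\le q$.

Connect a minimal realization $(\cG_1,\cG_2,\cK)$ of $C_1^q$ in parallel with the controller of Step C1. A closed-loop eigenvalue with $\re s\ge-\alpha_q$ would be a zero of $\det(s-\cG_1)(1+\tilde P_\theta C_1^q)$. There is none, also at $i\omega_k$, because $P_k\ne0$. Hence the growth bound is at most $-\alpha_q\le-e^{-c_2\sqrt q}$. The sensitivity $S^0_\theta(1+\tilde P_\theta C_1^q)^{-1}$ vanishes at $i\omega_k$ for $|k|\le q$, which gives tracking.
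\end{proof}

\subsection{Tracking of nonsmooth signals}

\begin{proof}[Proof of Theorem~\ref{thmV}\textup{(b)}]
\textbf{Step 1. Closed-loop transfer functions.}
Put
\[
\tilde S=(1+\tilde P_\theta C_1)^{-1},\qquad Q=C_1\tilde S,\qquad G=1-\tilde S=\tilde P_\theta Q.
\]
By \eqref{margin}, $\tilde S$ and $S_\theta=S^0_\theta\tilde S$ belong to $H^\infty$, and
\[
|Q(s)|\lesssim\sum_k\min\Big\{\frac{|\mathsf c_k|\beta_k}{|s-i\omega_k|},\frac1{|P_k|}\Big\}.
\]
On every vertical line in $\C_+$ the $k$th term has $L^2$ norm $\lesssim(|\mathsf c_k|\beta_k/|P_k|)^{1/2}$, and these numbers are summable. So $Q$ and $G$ belong to $H^2$. Let $\mathsf q,\mathsf g\in L^2(0,\infty)$ be their impulse responses.

Let $e_0$ and $u_0$ be the error and the input when only $C_0$ is used. That loop is exponentially stable. Hence $u_0$ is bounded and $e_0=e_{\mathrm p}+e_1$, where $e_1$ is continuous and decays exponentially, and $e_{\mathrm p}$ is periodic with Fourier coefficients $r_k=-S^0_\theta(i\omega_k)y_k$. In the full loop,
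\begin{equation}\label{loop}
e=e_0-\mathsf g*e_0,\qquad\hat u=\hat u_0-S^0_\theta Q\hat e_0.
\end{equation}
The function $e_1-\mathsf g*e_1$ belongs to $L^2$ and tends to zero, and $\mathsf q*e_1$ is bounded. It remains to treat $e_{\mathrm p}$.

\textbf{Step 2. The response to one harmonic.}
Put $\sigma_k(t)=\int_0^t\mathsf g(t')e^{-i\omega_kt'}dt'$. We claim that
\begin{equation}\label{step}
\sup_{k,t}|\sigma_k(t)|<\infty,\qquad\lim_{t\to\infty}\sigma_k(t)=1,\qquad
\Big|\int_0^t\mathsf q(t')e^{-i\omega_kt'}dt'\Big|\lesssim\frac1{|P_k|}.
\end{equation}
Let $b_k=\eps\beta_k\lambda_k$. By \eqref{blockeq} and \eqref{margin}, we have
\begin{equation}\label{zero}
|\tilde S(s)|\lesssim\min\{1,\beta_k^{-2}|s-i\omega_k|\}\quad\text{on }\C_+,
\end{equation}
and, at $s=i\omega_k+i\xi$,
\[
|\tilde S|\lesssim(|\xi|/b_k)^{1/2}\ \ (|\xi|\le b_k),\qquad|G|\lesssim(b_k/|\xi|)^{1/2}+|P_k|\ \ (b_k\le|\xi|\le r).
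\]
The numbers $|P_k|\log(1/b_k)$ are bounded. Using the Cauchy--Schwarz inequality for $|\xi|\ge r$, we obtain
\[
\int_\R\Big|G(i\omega_k+i\xi)-\frac{b_k}{b_k+i\xi}\Big|\frac{d\xi}{|\xi|}\lesssim1.
\]
The integrand is the boundary modulus of the Laplace transform of $\sigma_k(t)-(1-e^{-b_kt})$, and this transform lies in $H^2$ by \eqref{zero}. Fourier inversion and the Riemann--Lebesgue lemma give the first two claims. By \eqref{ratio}, $P_kQ=G+O(|\xi|)$ on $B_k$. So the same integral bound holds with $P_kQ$ in place of $G$, which gives the third claim.

\textbf{Step 3. Convergence.}
For $t_0\le t\le t_0+T$,
\[
(e_{\mathrm p}-\mathsf g*e_{\mathrm p})(t)=\sum_kr_k(1-\sigma_k(t_0))e^{i\omega_kt}-\int_{t_0}^t\mathsf g(t')e_{\mathrm p}(t-t')dt'.
\]
As $t_0\to\infty$, the sum tends to zero in $L^2(t_0,t_0+T)$, by Parseval's identity, \eqref{step} and dominated convergence. The integral is at most $\|\mathsf g\|_{L^2(t_0,\infty)}\|e_{\mathrm p}\|_{L^2(0,T)}$ in modulus. If $\sum|y_k|<\infty$, the choice $t=t_0$ gives pointwise convergence.

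For the rate, split $e_{\mathrm p}$ at $|k|=q$. By \eqref{zero}, the error caused by $e^{i\omega_kt}$ has $L^2(0,\infty)$ norm $\lesssim1/\beta_k$. For the higher harmonics use $\tilde S\in H^\infty$ and causality. This gives, with a constant $M$,
\[
t^{-1/2}\|e\|_{L^2(0,t)}\lesssim t^{-1/2}e^{M\sqrt q}+q^{-\sigma}.
\]
Take $q=\lfloor(\log t/(4M))^2\rfloor$.

Finally, $|\mathsf q*e_{\mathrm p}(t)|\le\|\mathsf q\|\|e_{\mathrm p}\|_{L^2(0,t)}=O(\sqrt t)$. Under \eqref{gevrey} this function is bounded, by \eqref{step}. Since $S^0_\theta-1$ has an exponentially decaying impulse response, \eqref{loop} gives the same bounds for $u$.
\end{proof}

\section{Limitations of linear controllers}\label{sec5}

We use the variable $\zeta=\sqrt s$, in which $\C_+$ becomes $\Sigma=\{|\arg\zeta|<\pi/4\}$. Put
\[
p(z)=P(z^2),\qquad f(\zeta)=-1/C(\zeta^2).
\]
The plant with heat capacity $\rho=\mu^2$ has the transfer function $p(\mu\zeta)$. If its sensitivity is holomorphic, then $C$ extends meromorphically, and $f(\zeta)\ne p(\mu\zeta)$ wherever $p(\mu\zeta)$ is finite and nonzero. Tracking forces $f$ to vanish at a point of $\partial\Sigma$, whereas $f$ is bounded away from zero for large $\re\zeta^2$. So $|f|$ has to cross all the levels $|p(\mu\zeta)|$.

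\subsection{The levels are crossed slowly}

\begin{lem}\label{slow}
For $L>0$ there are $\eta_0,\kappa_0\in(0,1)$ and $R_0$ with the following property. Let $|\zeta_0|\ge R_0$, $|\arg\zeta_0|\le\pi/4$, $0<r\le|\zeta_0|^{1/2}$, $1\le\mu\le2$ and $\Delta=2/(L|\zeta_0|)$. Let $f$ be meromorphic on $B=\{|\zeta-\zeta_0|<r\}$. Suppose that, for all $\zeta\in B$ and $\mu'\in[\mu-\Delta,\mu]$, the function $p$ is holomorphic and satisfies $|p'/p+L|\le\eta_0$ at $\mu'\zeta$, and that $f(\zeta)\ne p(\mu'\zeta)$. If $|f(\zeta_0)|\le|p(\mu\zeta_0)|$, then
\[
|f(\zeta)|\le|p((\mu-\Delta)\zeta)|\qquad\text{for }|\zeta-\zeta_0|\le\kappa_0r.
\]
\end{lem}

\begin{proof}
The function $F(\zeta)=f(\zeta)/p(\mu\zeta)$ never equals
\[
F_j(\zeta)=p\big((\mu-j\Delta/2)\zeta\big)/p(\mu\zeta),\qquad j=0,1,2.
\]
For small $\eta_0$ and large $R_0$, $F_j$ is uniformly close to $\exp(j\zeta_0/|\zeta_0|)$. So the $F_j$ are uniformly bounded and separated, and $|F_2|\ge2$. The cross-ratio of $F,F_0,F_1,F_2$ omits $0$, $1$ and $\infty$. After $B$ is rescaled to the unit disc, all such cross-ratios are spherically equicontinuous at the origin, by Montel's theorem. The $F_j$ are equicontinuous by Cauchy's estimate, and therefore so are the functions $F$. Hence $|F(\zeta_0)|\le1$ implies $|F|\le2\le|F_2|$ on a disc of radius $\kappa_0r$.
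\end{proof}

We apply the lemma repeatedly along the following path. Start at $Re^{i(\pi/4-\vartheta)}$ with a small $\vartheta>0$, follow the circle $|\zeta|=R$ to a fixed ray $\arg\zeta=\phi_0\in[0,\pi/8]$, and then follow that ray to infinity. At each step use the radius $\min\{|\zeta|^{1/2},\operatorname{dist}(\zeta,\partial\Sigma)\}$. The circle takes $O(\log(1/\vartheta)+R^{1/2})$ steps. Along the ray, the decrements $\Delta$ add up to $O(\int_R^\infty x^{-3/2}dx)$. The total decrease of $\mu$ is therefore
\begin{equation}\label{loss}
O\big(R^{-1}\log(1/\vartheta)+R^{-1/2}\big).
\end{equation}
If the lemma applies at every step, then $f$ tends to zero along a sequence with $\re\zeta^2\to\infty$. This contradicts the boundedness of $C$ on a right half-plane.

\begin{proof}[Proof of the last claim in Theorem~\ref{thmV}\textup{(a)}]
The set $\cN$ contains the plants with $1\le\mu\le\bar\mu$, for some $\bar\mu\in(1,2)$. By Proposition~\ref{propV} and Cauchy's estimate, $p'/p\to-L$ in $|\arg z|\le3\pi/10$. Suppose that a controller tracks $e^{i\omega_qt}$ with growth bounds at most $-\alpha=-e^{-c_1\sqrt q}$, and put $R=\sqrt{\omega_q}$. Then $f(Re^{i\pi/4})=0$, and the sensitivities are holomorphic for $\re s>-\alpha$.

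Apply Lemma~\ref{slow} at $Re^{i\pi/4}$ with $\mu=\bar\mu$ and $r=\alpha/(4R)$. Then follow the path above, with $\vartheta\asymp\alpha/R^2$ and $\phi_0=0$. By \eqref{loss}, $\mu$ decreases by $O(c_1+R^{-1/2})$. For small $c_1$ and large $q$ this is less than $\bar\mu-1$, and we reach the contradiction.
\end{proof}

\subsection{In the shadow the levels cannot be crossed}

\begin{proof}[Proof of Theorem~\ref{thmS}]
Take $\nu=1$ and $\bar\mu=\sqrt{1+\eps}$. For small $\delta$ and $x\in\overline O$ we have $d_c(x-\delta\gamma'(L))\ge d_c(x)-\delta$. It follows that $\gamma|_{[0,L-\delta]}$ is the unique shortest path to the translated sensor. So both sensors satisfy G and S, with the same $K$ and with lengths $L_0=L$ and $L_1=L-\delta$. Let $p_0$ and $p_1$ be the corresponding functions $p$. We require $\varsigma:=L_0/L_1<\bar\mu$, and fix a compact interval $\mathcal J$ of positive length with $\mathcal J\cup\varsigma\mathcal J\subset(1,\bar\mu)$. Put $R=\sqrt\omega$. None of the asymptotic estimates below depends on the controller.

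\textbf{Step 1. Factorization.}
Write $p_j(z)=\exp(-L_jz-Kz^{1/3})E_j(z)$. By Proposition~\ref{propS}, $\log|E_j|\le o(R^{1/3})$ on $\{R/4<|z|<8R,\ |\arg z|<\pi/3\}$, and $\log|E_j(R)|=o(R^{1/3})$. Map this region conformally onto the unit disc, with $R$ going to $0$. Jensen's formula and the Borel--Carath\'eodory inequality then give, on $\{R/2\le|z|\le4R,\ |\arg z|\le3\pi/10\}$,
\begin{equation}\label{factor}
E_j(z)=e^{h_j(z)}\prod_{l=1}^n\frac{z-\xi_l}R,\qquad n+\sup|\re h_j|+R\sup|h_j'|=o(R^{1/3}).
\end{equation}
The points $\xi_l$ are zeros of $E_j$, and they and $n$ depend on $j$ and $R$.

\textbf{Step 2. Avoiding the zeros.}
By \eqref{factor}, the sum of $|\xi|^{-2/5}$ over the large zeros of $E_0$ in $|\arg z|\le3\pi/10$ is finite. By the Borel--Cantelli lemma there is $\phi_0\in(0,\pi/8)$ such that $|\arg\xi-\phi_0|\ge|\xi|^{-2/5}$ for all but finitely many of them. Using \eqref{factor} on each scale, we get
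\begin{equation}\label{ray}
p_0'/p_0=-L+o(1)\quad\text{within distance $3|z|^{1/2}$ of the ray }\arg z=\phi_0.
\end{equation}

Next we show that both functions
\[
\mu\mapsto R^{2/3}\Big|\sum_l\frac1{\mu Re^{i\pi/4}-\xi_l}\Big|,\qquad\mu\mapsto R^{4/3}\sum_l\frac1{(\mu R-|\xi_l|)^2}
\]
tend to zero in measure on $(1,\bar\mu)$. On a line, the sum of $(z-\xi_l)^{-1}$ over the points in one closed half-plane is, up to a rotation, the boundary value of the Cauchy transform of a positive measure of mass at most $n$. By the weak-type inequality for the Hilbert transform \cite{Loo}, the full sum exceeds $\lambda$ in modulus on a set of length $\lesssim n/\lambda$. Since $n=o(R^{1/3})$, this settles the first function. For the second, remove the points where $|\mu R-|\xi_l||<R^{2/3}$ for some $l$. The removed set has measure $O(nR^{-1/3})$, and the integral over the rest is also $O(nR^{-1/3})$.

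We can therefore choose $\mu_0=\mu_0(R)\in\mathcal J$ and $\mu_1=\varsigma\mu_0$ such that, for $j=0,1$, both functions for $E_j$ tend to zero at $\mu_j$. In particular, $\min_l|\mu_jR-|\xi_l||/R^{2/3}\to\infty$. Put $z_j=\mu_jRe^{i\pi/4}$. For each fixed $M'$, \eqref{factor} gives
\begin{gather}
E_j'/E_j=o(R^{-2/3})\ \text{ for }|z-z_j|\le M'R^{2/3},\qquad\log|E_j(z_j)|=O(R^{1/3}\log R),\label{window}\\
p_0'/p_0=-L+o(1)\ \text{ for }\big||z|-\mu_0R\big|\le M'R^{2/3},\ |\arg z|\le3\pi/10.\label{annulus}
\end{gather}

\textbf{Step 3. Two spirals close the passage.}
Suppose that the error for $\yref=e^{i\omega t}$ tends to zero for one of the plants, with sensitivity $S$. Then $S(s)=-(s-i\omega)\hat e(s)\to0$ as $s\to i\omega$ nontangentially in $\C_+$. With $\zeta(\vartheta)=Re^{i(\pi/4-\vartheta)}$, this gives $f(\zeta(\vartheta))\to0$ as $\vartheta\downarrow0$.

Put $K'=K/(3\sqrt2)$ and fix $M$ with $K'(\varsigma^{1/3}-1)M>4\pi$. For $0<\vartheta\le R^{-2}$ and $-1\le x\le M+1$, let $\Lambda_j(x,\vartheta)$ be a continuous logarithm of $p_j\big(\mu_j(1+xR^{-1/3})\zeta(\vartheta)\big)$. Since $L_j\mu_j=L\mu_0$, \eqref{window} gives
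\begin{equation}\label{spirals}
\Lambda_j(x,\vartheta)=\Lambda_j^0-L\mu_0R^{2/3}e^{i\pi/4}x-\tfrac13K\mu_j^{1/3}e^{i\pi/12}x+o(1),
\end{equation}
where $\Lambda_j^0$ is a logarithm of $p_j(z_j)$ and $\re(\Lambda_1^0-\Lambda_0^0)=o(R^{2/3})$. It also shows that $\re\Lambda_j$ is strictly decreasing in $x$. The large term of \eqref{spirals} is annihilated by $\Xi$, so
\begin{equation}\label{pitch}
\Xi(\Lambda_j(x,\vartheta))=\Xi(\Lambda_j^0)-K'\mu_j^{1/3}x+o(1).
\end{equation}

Define the continuous function $v(\vartheta)\in[-\infty,\infty]$ by
\[
\log|f(\zeta(\vartheta))|=\re\Lambda_0^0-L\mu_0R^{2/3}v(\vartheta)/\sqrt2.
\]
Then $v(\vartheta)\to\infty$ as $\vartheta\downarrow0$. We claim that $v(R^{-2})>0$. Otherwise there is an interval on which $v$ passes from $M$ to $0$ and stays in $[0,M]$. On it choose a continuous logarithm $\Lambda(\vartheta)$ of $f(\zeta(\vartheta))$. For each $j$ there is a unique continuous function $x_j(\vartheta)=v(\vartheta)+o(1)$ with $\re\Lambda_j(x_j,\vartheta)=\re\Lambda$.

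The difference $\Lambda-\Lambda_j(x_j,\vartheta)$ is purely imaginary. It avoids $2\pi i\Z$, because $f(\zeta)\ne p_j(\mu\zeta)$ for the values of $\mu$ involved. Hence it varies by less than $2\pi$. Subtracting the cases $j=0$ and $j=1$ and using \eqref{pitch}, we get
\[
K'(\mu_1^{1/3}-\mu_0^{1/3})M\le4\pi+o(1).
\]
For large $R$ this contradicts the choice of $M$, which proves the claim. By \eqref{spirals} with $x=-1$, it follows that
\[
|f(\zeta)|\le|p_0(\mu\zeta)|\qquad\text{for }\zeta=\zeta(R^{-2}),\quad\mu=\mu_0(1-R^{-1/3}).
\]

\textbf{Step 4. Conclusion.}
Start from this inequality and apply Lemma~\ref{slow} to $p_0$ along the path of the previous subsection, with $\vartheta=R^{-2}$ and the ray of Step 2. By \eqref{loss}, $\mu$ decreases by only $O(R^{-1/2})$, so it stays in $(1,\bar\mu)$. The hypothesis on $p_0'/p_0$ holds along the circle by \eqref{annulus} and along the ray by \eqref{ray}. For $R$ beyond a threshold that does not depend on $C$, the lemma thus applies at every step. This contradicts the boundedness of $C$ on a right half-plane.
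\end{proof}

\section{Final remarks}

The results give a rule for placing a sensor when nonsmooth periodic signals are to be tracked. Under the assumptions of Theorem~\ref{thmV}, the Fourier truncation used in \cite{PhaPau} can be refined without limit on a fixed set of plants, and can even be removed, at the price of slow convergence. Under those of Theorem~\ref{thmS}, each neighbourhood of the plant puts a finite bound on the harmonics that any LTI controller can regulate on all of it.

We have treated one input and one output, and perturbations that are small in the smooth topology. Perturbations of the sensor that are only small in $L^2(\Omega)$ are not covered by Theorem~\ref{thmV}. The negative results do not apply to time-varying or adaptive controllers. We leave open the borderline geometries, such as grazing paths, several shortest paths, or a path that starts at the edge of the actuator, and also shadows in dimension $d\ge3$.

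\end{document}
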